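\documentclass[sigconf,nonacm]{acmart}

\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Short Proofs of the Deterministic \& Adaptive\\Primal Curvature Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smith \& Thai bounded the approximation ratio of the greedy algorithm for a monotone, possibly non-submodular, objective in terms of its \textit{primal curvature}. Their proof passes through an exact expansion of the objective into curvature-weighted marginal gains.

We prove their theorem with a single chain of inequalities and no auxiliary lemma. Their estimator bounds a sum of fractions, and this sum telescopes once every denominator is raised to the next greedy gain. The argument condenses theirs and rests on the same two cancellations. We show that all three of its inequalities can be tight at once, and that the hypothesis behind each is indispensable. We also give short, complete proofs of their generalization of the $1-1/e$ ratio and of their adaptive ratio.
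\end{abstract}

\maketitle

\section{Introduction}
The classical analysis of greedy maximization compares two numbers: the gap between the current solution and the optimum, and the gain of the next greedy step. For a monotone submodular objective and a budget of $k$ elements, the gap is at most $k$ times the gain. The ratio $1-1/e$ of Nemhauser et al.\ \cite{nwf} follows from this comparison.

Smith \& Thai \cite{st} carried it over to objectives without diminishing returns, motivated by robust influence maximization and by socialbot attacks. Their main theorem replaces the factor $k$ with an estimator $\hat\Gamma(S)$ of how far marginal gains can grow beyond the greedy solution $S$. They also gave an adaptive version, whose notion of curvature Guo \& Wu later applied to a collaborative game model \cite{gw}.

How much argument do these results need? The original proof expands $f(S\cup S^*)-f(S)$ exactly and then relaxes the expansion in stages. We start from the estimator and bound it from below, so the expansion never has to be stated or proved. The extent of this simplification is limited: the original proof is already elementary, and both cancellations used here occur in it. We claim a shorter derivation, not a new mechanism.

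We first review related bounds and the ideas we borrow (Sec.\ \ref{sec:background}). We then prove the main theorem (Sec.\ \ref{sec:main}), recover the $1-1/e$ ratio (Sec.\ \ref{sec:classical}) and treat adaptive policies (Sec.\ \ref{sec:adaptive}). A remaining question closes the paper (Sec.\ \ref{sec:conclusion}).

\textbf{Contributions.}
\begin{itemize}
\item A one-display proof of the primal curvature ratio \cite[Thm.\ 2.4]{st} at full strength, with an example showing that it is sharp.
\item Self-contained proofs of the fixed-estimator ratio \cite[Lemma 2.5]{st} and the adaptive ratio \cite[Thm.\ 2.10]{st}. These dispense with both weighted geometric summations and with the three preparatory statements of the adaptive case.
\end{itemize}

\subsection{Background \& Related Work}\label{sec:background}
The works below are cited for credit and comparison. None of their results is assumed in our proofs.

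\subsubsection{The Submodular Case}
Adding the optimal elements to a greedy solution one at a time goes back to Nemhauser et al.\ \cite{nwf}. The recurrence in Sec.\ \ref{sec:classical} is the textbook form of their analysis. Leskovec et al.\ \cite{leskovec} used the gains left over at the end of a run to certify its quality.

Golovin \& Krause \cite{gk} extended both ideas to adaptive policies by concatenating the greedy policy with an optimal one. The sets $U_{l,t}$ in Sec.\ \ref{sec:adaptive} are those selected by such concatenations. We obtain the two facts needed about them, monotonicity and a bound on the added value, from one conditioning step.

\subsubsection{Curvature-Based Ratios}
Conforti \& Cornu\'ejols \cite{cc} refined the submodular ratio using total curvature. Wang et al.\ \cite{wang} went beyond submodularity with the elemental curvature, the largest factor by which one element can multiply the gain of another. Primal curvature \cite{st} is the local version of that factor. We know of no proof of the main theorem of \cite{st} other than the original, which is therefore our point of comparison.

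\subsubsection{Submodularity Ratios}
Das \& Kempe \cite{dk} proved a $1-e^{-\gamma}$ guarantee in terms of the submodularity ratio $\gamma\le 1$. It has since been combined with curvature \cite{bian}, localized \cite{sy} and extended to adaptive policies \cite{fs,ws}. Their analysis bounds the gap by $k/\gamma\ge k$ times the gain. This does not imply the theorem considered here, since $\hat\Gamma(S)$ can be far below $k$. For example, $f(U)=1-2^{-|U|}$ admits $\hat\Gamma(S)=2$ for every $k$.

\section{A Short Proof for \texorpdfstring{$f$}{f} Non-Submodular}
Throughout, $X$ is a finite set and $1\le k\le |X|$. We write $A+x$ for $A\cup\{x\}$ and $f_x(A)=f(A+x)-f(A)$ for the marginal gain.

\begin{problem}[$k$-Uniform Matroid Maximization]
Given a monotone non-decreasing $f:2^X\to\mathbb{R}$, find a set $S^*$ of largest value in $\mathcal{I}=\{T\subseteq X:|T|\le k\}$.
\end{problem}

For $S\ne X$, let $S^+$ be obtained from $S$ by adding an element of $X\setminus S$ of largest marginal gain. The greedy algorithm computes $G_0=\emptyset$ and $G_{l+1}=G_l^+$, and returns $G_k$.

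\subsection{Proof of the Ratio}\label{sec:main}
Both definitions below are due to Smith \& Thai.

\begin{defn}[Total Primal Curvature]
Let $A=A_0\subset\dots\subset A_m=B$ grow by one element at a time, and let $x\notin B$. The total primal curvature is the product
\begin{equation}\label{eq:gamma}
\Gamma(x\mid B,A)=\prod_{i=1}^{m}\frac{f_x(A_i)}{f_x(A_{i-1})}=\frac{f_x(B)}{f_x(A)}.
\end{equation}
\end{defn}
The factors are the primal curvatures, and the second equality holds because adjacent factors cancel. As in \cite{st}, the notation presupposes non-zero denominators. We lift this restriction after the proof.

\begin{defn}[Estimator]
A real number $\hat\Gamma(S)$ is an estimator at $S$ if, for every $T\in\mathcal{I}$, some listing $j_1,\dots,j_r$ of $T\setminus S$ satisfies
\[
\sum_{t=1}^r\Gamma(j_t\mid S_{t-1},S)\le\hat\Gamma(S),
\]
where $S_t=S\cup\{j_1,\dots,j_t\}$.
\end{defn}

\begin{theorem}\label{thm:main}
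Let $f$ be monotone non-decreasing, and let $\hat\Gamma(S)$ be an estimator at a set $S\ne X$. Then
\begin{equation}\label{eq:gap}
f(S^*)-f(S)\le\hat\Gamma(S)\bigl(f(S^+)-f(S)\bigr).
\end{equation}
Hence, if $f(S)>0$,
\begin{equation}\label{eq:ratio}
\left[1+\left(\frac{f(S^+)}{f(S)}-1\right)\hat\Gamma(S)\right]^{-1}f(S^*)\le f(S).
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=f(S^+)-f(S)$. We use in turn the estimator at $T=S^*$, the greedy bound $f_{j_t}(S)\le\delta$ (the numerators being non-negative), and $S_r\supseteq S^*$:
\begin{align*}
\hat\Gamma(S)&\ge\sum_{t=1}^r\frac{f(S_t)-f(S_{t-1})}{f_{j_t}(S)}\\
&\ge\frac{f(S_r)-f(S)}{\delta}\ \ge\ \frac{f(S^*)-f(S)}{\delta}.
\end{align*}
This is \eqref{eq:gap}. For $f(S)>0$ it says that $f(S^*)$ is at most $f(S)$ times the bracket in \eqref{eq:ratio}, and that bracket is at least $1$.
\end{proof}

The case $S=G_k$ is Theorem 2.4 of \cite{st}.\footnote{The condition $f(S)>0$ is implicit there, in a division by $f(S)$. Some sign condition is needed: for $f(U)=|U|-3$, $|X|=4$ and $k=\hat\Gamma(S)=2$, Eqn.\ \eqref{eq:ratio} would read $1\le-1$.}

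\textit{Vanishing gains.} The theorem also holds with zero denominators, if in the product \eqref{eq:gamma} we set $0/0=1$ and declare the product infinite when it has a factor $a/0$ with $a>0$. In a finite product, a gain that reaches zero must then stay zero. So \eqref{eq:gamma} remains valid for each term with $f_{j_t}(S)>0$, while each term with $f_{j_t}(S)=0$ has $f(S_t)=f(S_{t-1})$. Terms of the second kind are non-negative and can be dropped without affecting the telescoping sum. If $\delta=0$, every term is of this kind, and $f(S^*)\le f(S_r)=f(S)$.

Each of the three inequalities in the proof draws on one hypothesis. The next statement, which is not used later, shows that no proof can omit any of them.

\begin{proposition}\label{prop:sharp}
For all $k\ge2$ and $C\ge k$, there is an instance in which $C$ is an estimator at $S=G_k$ and \eqref{eq:ratio} holds with equality. Moreover, \eqref{eq:gap} can fail if we waive any one of (a) the estimator condition at $T=S^*$, (b) the greedy choice of $S^+$, and (c) monotonicity.
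\end{proposition}

\begin{proof}
Let $X$ be the union of disjoint $k$-sets $A$ and $B$, and define the monotone function
\[
f(U)=\begin{cases}2k+C&\text{if }B\subseteq U,\\ 2|U\cap A|+|U\cap B|&\text{otherwise.}\end{cases}
\]
The greedy solution is $S=A$, with $\delta=1$, and the optimum is $S^*=B$. For $T\ne B$, the sum of curvatures has at most $k-1$ terms, each equal to $1$. For $T=B$, its terms are $1,\dots,1,C-k+1$, with total $C$. Thus $C$ is an estimator, and $f(S^*)-f(S)=C\delta$.

For (a), the value $k-1<C$ satisfies the condition at every $T\ne B$. For (b), add to $X$ an element $z$ whose gain is always $1/2$. Then $S$ and $S^*$ are unchanged and $C$ is still an estimator, but using $S+z$ for $S^+$ would give $C\le C/2$. For (c), increase the single value $f(B)$. This changes neither the greedy run nor any curvature measured from $A$, and it breaks \eqref{eq:gap}.
\end{proof}

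\subsection{Recovering the \texorpdfstring{$1-1/e$}{1 - 1/e} Ratio}\label{sec:classical}
The remaining two ratios are obtained in \cite{st} by summing $k$ inequalities with geometric weights and collecting coefficients. The usual recurrence does this work for both. If $K\ge1$ and $d_l\le K(d_l-d_{l+1})$ for $0\le l<k$, then $d_{l+1}\le(1-1/K)d_l$, and so
\begin{equation}\label{eq:rec}
d_k\le(1-1/K)^k\,d_0.
\end{equation}

\begin{corollary}
Let $f$ be monotone non-decreasing with $f(\emptyset)\ge0$. If $\hat\Gamma$ is an estimator at each of $G_0,\dots,G_{k-1}$, then
\[
\left[1-\bigl(1-\hat\Gamma^{-1}\bigr)^k\right]f(S^*)\le f(G_k).
\]
If $f$ is submodular, then $(1-1/e)f(S^*)\le f(G_k)$.
\end{corollary}

\begin{proof}
Taking a singleton $T$ at $G_0$ shows that $\hat\Gamma\ge1$. By \eqref{eq:gap}, we may apply \eqref{eq:rec} with $K=\hat\Gamma$ and $d_l=f(S^*)-f(G_l)$. Since $d_0\le f(S^*)$, the first claim follows. For submodular $f$, every factor in \eqref{eq:gamma} lies in $[0,1]$. Hence $\hat\Gamma=k$ is an estimator, and $(1-1/k)^k\le1/e$.
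\end{proof}

\subsection{The Adaptive Ratio}\label{sec:adaptive}
We use the model of Golovin \& Krause \cite{gk}. A random \textit{realization} $\Phi$ assigns one of finitely many states to each element, and a set $U$ has value $f(U,\Phi)\ge0$. A \textit{policy} $\pi$ picks elements one at a time and sees the state of each pick. Its expected final value is $\favg(\pi)$. A \textit{partial realization} $\psi$ records the states of a subset $\dom\psi$, and we consider only those of positive probability. Put
\[
\Delta(x\mid\psi)=\E\bigl[f(\dom\psi+x,\Phi)-f(\dom\psi,\Phi)\bigm|\Phi\supseteq\psi\bigr].
\]
The function $f$ is \textit{adaptive monotone} if $\Delta\ge0$ everywhere. The greedy policy $\pi_k$ makes $k$ picks, each maximizing $\Delta(\cdot\mid\psi)$ for its current observations $\psi$, with a fixed rule for ties.

For $\psi\subseteq\psi'$ and $x\notin\dom\psi'$, the adaptive total primal curvature of \cite{st} is the product of the one-step quotients of $\Delta(x\mid\cdot)$, averaged over the orders in which $\psi$ can be extended to $\psi'$. As in \eqref{eq:gamma}, each product cancels to $\Delta(x\mid\psi')/\Delta(x\mid\psi)$. The constant $C=\hat\Gamma_k(\pi)$ of \cite{st} bounds this quotient at every $\psi$ that the greedy policy reaches. For those $\psi$, therefore,
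\begin{equation}\label{eq:hyp}
\Delta(x\mid\psi')\le C\,\Delta(x\mid\psi)\quad\text{for all }\psi'\supseteq\psi,\ x\in X,
\end{equation}
the left side being zero if $x\in\dom\psi'$. The case $\psi'=\psi$ of the quotient gives $C\ge1$.\footnote{The inclusion written $\psi'\supset\psi$ in \cite{st} must allow equality. Take one state, $k=2$ and $X=\{a,b,c\}$, with $f(\emptyset)=0$, singletons worth $10$, $f(ab)=f(ac)=14$, $f(bc)=15$ and $f(X)=16$. Proper extensions alone would permit $C=1/2$ and hence a ratio of $1$, yet a greedy run that starts with $a$ obtains only $14$.} The following statement thus contains \cite[Thm.\ 2.10]{st}.

\begin{theorem}\label{thm:adaptive}
Let $f$ be adaptive monotone and $C\ge1$. Suppose that \eqref{eq:hyp} holds at every $\psi$ reached by the greedy policy in fewer than $k$ steps. Then every policy $\pi^*$ making at most $k$ picks satisfies
\[
\left[1-\left(1-\frac1{kC}\right)^k\right]\favg(\pi^*)\le\favg(\pi_k).
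\]
\end{theorem}

\begin{proof}
By averaging over its random bits, we may take $\pi^*$ to be deterministic. Run the two policies separately on the same $\Phi$. Let $g_1,\dots,g_k$ be the greedy picks and $o_1,\dots,o_k$ those of $\pi^*$, padded if necessary with empty picks of zero gain. Put
\[
U_{l,t}=\{g_1,\dots,g_l\}\cup\{o_1,\dots,o_t\},\qquad v_{l,t}=\E f(U_{l,t},\Phi),
\]
and let $\Psi_{l,t}$ be the restriction of $\Phi$ to $U_{l,t}$.

Suppose that $\Psi_{l,t}=\psi$ for some realization. On every realization extending $\psi$, the two policies repeat their first $l$ and $t$ picks respectively, and see the same states. So the event $\Psi_{l,t}=\psi$ is exactly the event $\Phi\supseteq\psi$, and $g_{l+1}$ and $o_{t+1}$ are constant on it. Conditioning on $\Psi_{l,t}$ gives, for $0\le l,t<k$,
\begin{align*}
v_{l+1,t}-v_{l,t}&=\E\,\Delta(g_{l+1}\mid\Psi_{l,t})\ge0,\\
v_{l,t+1}-v_{l,t}&=\E\,\Delta(o_{t+1}\mid\Psi_{l,t})\\
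&\le C\,\E\,\Delta(g_{l+1}\mid\Psi_{l,0})=C(v_{l+1,0}-v_{l,0}).
\end{align*}
The last inequality holds realization by realization, by \eqref{eq:hyp} and the greedy choice. Applying the first bound $l$ times and the second $k$ times yields
\[
v_{0,k}\le v_{l,k}\le v_{l,0}+kC\,(v_{l+1,0}-v_{l,0}).
\]
Hence \eqref{eq:rec} applies with $K=kC$ and $d_l=v_{0,k}-v_{l,0}$. This proves the theorem, because $d_k=\favg(\pi^*)-\favg(\pi_k)$ and $d_0\le\favg(\pi^*)$.
\end{proof}

The table $v_{l,t}$ also justifies the passage from a bound on single gains to a comparison of two policies, which is left implicit in the first line of the proof of \cite[Lemma 2.9]{st}.

\section{Conclusion \& Future Work}\label{sec:conclusion}
The primal curvature ratio follows from enlarging the denominators of one sum. The resulting bound is sharp, and each of the three hypotheses in the proof is needed. The generalized $1-1/e$ ratio takes one recurrence more, and the adaptive ratio takes that recurrence and one conditioning step.

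Proposition \ref{prop:sharp} concerns only Theorem \ref{thm:main}. We have not determined whether the ratio of Theorem \ref{thm:adaptive} is best possible under \eqref{eq:hyp} when $C>1$ and $k\ge2$.

\end{document}
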